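\documentclass[10pt,reqno]{amsart}
\usepackage[left=2.5cm,right=2.5cm,top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\U}{\mathrm U}
\newcommand{\Herm}{\mathrm{Herm}}
\newcommand{\dv}{\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Fluctuations of infinitely divisible invariant ensembles]{Global spectral fluctuations of stable and infinitely divisible invariant Hermitian random matrix ensembles}
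\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Limits of sums of many small, independent, unitarily invariant Hermitian matrices are infinitely divisible. The stable ensembles of Kieburg and Zhang are the main examples. We study such ensembles in large dimension $N$, with arbitrary $N$-dependent L\'evy measures and without moment assumptions. When the level density has a deterministic limit, we show that the trace of the resolvent at a fixed non-real point fluctuates, on every diverging scale, like an explicit sum over the jumps. Its variance is at least $(c+o(1))N$. The constant $c$ is explicit and optimal, and it is positive unless the limit is semicircular (a semicircle law or a point mass). We then consider any invariant ensemble with a non-semicircular limiting level density whose resolvent trace fluctuates by $o(\sqrt N)$ at one point. We prove that its total variation distance from the class of all infinitely divisible invariant ensembles tends to $1-1/e$, which is the largest possible value. This covers every unitary matrix model $\exp(-\tr V_N)$ with a non-semicircular limiting level density.
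\end{abstract}

\maketitle

\section{Introduction}

Unitarily invariant random matrices with heavy tails are built in two ways. One may prescribe a density $\exp(-\tr V(X))$, as for the Cauchy and inverse Wishart ensembles and the free L\'evy matrices of~\cite{Burda}. Or one may add many independent matrices and pass to the limit. Kieburg and Zhang followed the second route. They classified the stable invariant ensembles on $\Herm(N)$ in~\cite{KZ21}, and in~\cite{KZ23} they generated each of them from $m$ randomly rotated diagonal matrices with an error of order $1/m$.

Both works keep $N$ fixed. The questions behind them, raised in~\cite{KM,KZ21}, concern large $N$: which spectral statistics do the limits of such sums have, and do they agree with those of the explicit ensembles? The present work answers these questions for global fluctuations.

\subsection{Motivation}

The limiting level density cannot distinguish the two constructions. Benaych-Georges~\cite{BG} and Cabanal-Duvillard~\cite{CD} realised every freely infinitely divisible law, in particular every free stable law, as the limit of infinitely divisible invariant ensembles with jumps of rank one; see~\cite{PPR} for a dynamical version.

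Fluctuations are a finer test. Smooth linear statistics have bounded variance in the usual matrix models, and in sums of rotated matrices with fixed bounded spectra~\cite{PS}. This is a form of spectral rigidity. For Wigner matrices with stable entries the variance is of order $N$ instead~\cite{BGGM}. Concentration bounds for matrices with infinitely divisible entries were obtained in~\cite{HX}. We know of no earlier description of the fluctuations, and of no lower bound on them, that holds for a general invariant L\'evy measure or a general stable spectral measure.

The difficulty is that the jumps may have any rank and any size, and that both may depend on $N$. We show that this freedom never restores rigidity, apart from the semicircular case. One real component of the resolvent trace reacts to all jumps with the same sign, so the Poisson noise in the number of jumps cannot cancel.

The results are stated in Sec.~\ref{s.pre} and the notation is fixed in Sec.~\ref{s.not}. Sec.~\ref{s.one} computes the effect of one jump, and Sec.~\ref{s.level} relates the L\'evy measure to the level density. The theorems are proven in Secs.~\ref{s.fluct} and~\ref{s.rigid}. The application to matrix models is given in Sec.~\ref{s.concl}.

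\subsection{Preliminaries and results}\label{s.pre}

A random matrix $X\in\Herm(N)$ is \emph{invariant} if $UXU^\dagger$ has the law of $X$ for all $U\in\U(N)$. Let $\mathcal I_N$ be the class of invariant infinitely divisible ensembles, $N\ge2$. By the L\'evy--It\^o decomposition and the uniqueness of the L\'evy--Khintchine triplet~\cite{Sato}, each of them has the form
\begin{equation}\label{LI}
X=aI_N+B+\int_{\|R\|\le1}R\,(\mathcal N-\nu)(\dv R)+\int_{\|R\|>1}R\,\mathcal N(\dv R).
\end{equation}
Here $a$ is real, $B$ is a centred invariant Gaussian matrix, and $\mathcal N$ is an independent Poisson process whose intensity $\nu$ is an invariant L\'evy measure. We call the points of $\mathcal N$ \emph{jumps}. The stable ensemble with exponent $\alpha<2$ and spectral measure $H$ has $B=0$, and $\nu$ is a multiple of $t^{-1-\alpha}\dv t\,H(\dv R)$ in polar coordinates.

For $A\in\Herm(N)$ let $\mu_A$ be the empirical distribution of the eigenvalues. For $z,w$ in the upper half plane $\C_+$ put
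\begin{equation}
T_A(z)=\tr(A-z)^{-1},\qquad h_w(R)=\tr\frac{R}{1+wR}.
\end{equation}
To~\eqref{LI} we attach the scalar infinitely divisible field
\begin{equation}
\Xi(w)=\tr B+\int h_w(R)\,(\mathcal N-\nu)(\dv R).
\end{equation}
It is square integrable, because $h_w$ is bounded and is $O(\|R\|)$ at the origin. It involves no eigenvectors and no products of different jumps.

\begin{remark}[Notations and assumptions]\label{rem.not}\
\begin{enumerate}
\item Throughout, $\mu$ is a deterministic probability measure on $\R$ and $g(z)=\int(x-z)^{-1}\mu(\dv x)$.
\item We call $\mu$ \emph{semicircular} if it is a semicircle law of any centre and radius, or a point mass.
\item The L\'evy distance is denoted by $d$. A sequence $X_N$ \emph{has limit} $\mu$ if $d(\mu_{X_N},\mu)\to0$ in probability.
\item Random variables $Z_N$ \emph{fluctuate at most on the scale} $b_N$ if $(Z_N-c_N)/b_N$ is tight for some constants $c_N$. For complex $Z$ we write $\Var Z=\E|Z-\E Z|^2$.
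\end{enumerate}
\end{remark}

The first result reduces the fluctuations of the spectrum to those of $\Xi$.

\begin{theorem}[Fluctuations]\label{thm1}
Let $X_N\in\mathcal I_N$ have limit $\mu$, let $z\in\C_+$ and let $b_N\to\infty$. Then,
\begin{enumerate}
\item $T_{X_N}(z)$ fluctuates at most on the scale $b_N$ if and only if $\Xi_N(i)$ does;
\item in this case there are constants $c_N(z)$ such that, in probability,
\begin{equation}
\frac{T_{X_N}(z)+g'(z)\,\Xi_N(g(z))-c_N(z)}{b_N}\longrightarrow0 .
\end{equation}
\end{enumerate}
\end{theorem}

The second result finds the smallest variance that is compatible with a given level density.

\begin{theorem}[Optimal lower bound]\label{thm2}
Let $X_N\in\mathcal I_N$ have limit $\mu$ and let $z\in\C_+$. Then $g'(z)\ne0$, and
\begin{equation}\label{kappa}
\kappa_\mu(z):=\frac12\re\frac1{g'(z)}-\frac{\im z}{2\im g(z)}+\Bigl(\im\frac1{g(z)}\Bigr)^2
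\end{equation}
has the following properties:
\begin{enumerate}
\item $\kappa_\mu(z)\ge0$, with equality if and only if $\mu$ is semicircular;
\item $\liminf_{N\to\infty}N^{-1}\Var T_{X_N}(z)\ge|g'(z)|^2\kappa_\mu(z)$;
\item there is a sequence $X_N'\in\mathcal I_N$ with limit $\mu$, depending on $z$, for which $N^{-1}\Var T_{X_N'}(z)$ converges to $|g'(z)|^2\kappa_\mu(z)$.
\end{enumerate}
\end{theorem}

A large variance could be caused by rare events. The third result is a statement about probabilities, and it holds uniformly over $\mathcal I_N$.

\begin{theorem}[Distance from rigid ensembles]\label{thm3}
Suppose that $\mu$ is not semicircular, and let $z\in\C_+$ and $c_N\in\C$.
\begin{enumerate}
\item For positive $\varepsilon_N\to0$ put
\begin{equation}\label{EN}
\cE_N=\bigl\{A\in\Herm(N):\ d(\mu_A,\mu)<\varepsilon_N,\ |T_A(z)-c_N|<\varepsilon_N\sqrt N\bigr\}.
\end{equation}
Then $\limsup_N\sup_{X\in\mathcal I_N}\PP(X\in\cE_N)\le1/e$. If $X_N\in\mathcal I_N$ has limit $\mu$, then $\PP(X_N\in\cE_N)\to0$.
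\item Let $Y_N$ be any invariant ensembles with limit $\mu$ such that $(T_{Y_N}(z)-c_N)/\sqrt N\to0$ in probability. Then
\begin{equation}
\lim_{N\to\infty}\ \inf_{X\in\mathcal I_N}d_{\rm TV}(X,Y_N)=1-\frac1e .
\end{equation}
Every invariant ensemble on $\Herm(N)$ is within total variation distance $1-1/e$ of $\mathcal I_N$.
\end{enumerate}
\end{theorem}

For stable ensembles we obtain the following. The case $k=1$ of part (2) corresponds to the orbital spectral measures in~\cite[Sec.~4]{KZ23}.

\begin{corollary}[Stable ensembles]\label{cor.stable}
Let $0<\alpha<2$.
\begin{enumerate}
\item Suppose that $\alpha$-stable invariant ensembles, with arbitrary spectral measures, have a limit $\mu$ that is not a point mass. Then $\kappa_\mu>0$ on $\C_+$, so their resolvent traces have variance at least of order $N$.
\item Let $\Pi\neq0$ be the L\'evy measure of an $\alpha$-stable law on $\R$, and let $P$ be a projection of rank $1\le k=o(N)$. Define $X_N$ by~\eqref{LI} with $a=0$, $B=0$ and jumps $rUPU^\dagger$, where $r$ has intensity $(N/k)\Pi$ and $U$ is Haar distributed. Then $X_N$ has a free stable limit $\mu$. The finite-dimensional distributions of $(T_{X_N}-\E T_{X_N})/\sqrt{Nk}$ converge to those of a centred Gaussian field on $\C\setminus\R$ with $\mathcal G(\bar z)=\overline{\mathcal G(z)}$ and
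\begin{equation}
\E\,\mathcal G(z)\mathcal G(z')=g'(z)g'(z')\int\frac{r^2\,\Pi(\dv r)}{(1+g(z)r)(1+g(z')r)} .
\end{equation}
\end{enumerate}
\end{corollary}

\begin{remark}\
\begin{enumerate}
\item By Theorem~\ref{thm1} the scale of the fluctuations does not depend on $z$, and all limit laws on diverging scales are infinitely divisible. By Corollary~\ref{cor.stable}, all scales from $\sqrt N$ to $o(N)$ occur with one and the same level density.
\item Theorem~\ref{thm1} allows $\mu=\delta_0$, which arises when one rescales an ensemble to look at its tail. Then $-g'(z)h_{g(z)}(R)=T_R(z)-T_0(z)$, so the fluctuations are those of the direct sum of the jumps. Such a direct sum picture was proposed in~\cite{KM} for finite sums.
\item For deterministic real numbers $\gamma_j$ and the eigenvalues $\lambda_j$ of $X$, the difference $|T_X(z)-\sum_j(\gamma_j-z)^{-1}|$ is at most $C\sum_j\min(1,|\lambda_j-\gamma_j|)$. Hence, for $X_N\in\mathcal I_N$ with a non-semicircular limit, no deterministic locations predict the eigenvalues with an average error $o(N^{-1/2})$.
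\item The proof of Theorem~\ref{thm3} uses two known ideas. One is to bound fluctuations from below through a perturbation that is small in total variation, as in Chatterjee~\cite{Chatterjee}. The other is the Sperner-type argument of Erd\H os~\cite{Erdos}. In Poisson-type Littlewood--Offord problems the constant $1/e$ appears in~\cite{FKS}.
\end{enumerate}
\end{remark}

\subsection{Some notations}\label{s.not}

We write $\la\cdot\ra$ for the average over a Haar distributed $U\in\U(N)$, and $\|\cdot\|$, $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms. Real numbers are identified with multiples of $I_N$. Positive constants $c,C$ never depend on $N$. Given $\varepsilon_N\to0$ we set $\cM_N=\{A:d(\mu_A,\mu)<\varepsilon_N\}$.

For $R\in\Herm(N)$ with eigenvalues $r_j$ let
\begin{equation}
q(R)=\sum_j\min(1,r_j^2),\qquad\tau(R)=\sum_jr_j\ind_{|r_j|\le1},\qquad s(R)=q(R)+|\tau(R)| .
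\end{equation}
Note that $\tau^2\le Nq$. The sign property mentioned above comes from
\begin{equation}
\psi_w(r):=-\im\frac r{1+wr}=\frac{r^2\im w}{|1+wr|^2}\ge0 .
\end{equation}
For $w,w'$ in a compact subset of $\C_+$, termwise estimates give
\begin{equation}\label{hbounds}
cq\le-\im h_w\le Cq,\qquad|h_w-\tau|\le Cq,\qquad|h_w-h_{w'}|\le C|w-w'|q,\qquad\text{and hence}\quad cs\le|h_w|\le Cs.
\end{equation}
Let $m(R)$ be the smallest minimiser of $x\mapsto q(R-x)$, and put $\bar R=R-m(R)$ and $\bar q(R)=q(\bar R)$.

\begin{lemma}\label{lem.centre}
One has $\tau(\bar R)=0$ and $q(R)\le2\bar q(R)+2Nm(R)^2$. If $q(R)\le N/64$, then $|m(R)|\le2\sqrt{q(R)/N}$ and $N|m(R)|\le12s(R)$.
\end{lemma}

\begin{proof}
Write $m=m(R)$ and $J=\{j:|r_j-m|\le1\}$. The quadratic function $\sum_{j\in J}(r_j-x)^2+N-|J|$ dominates $q(R-x)$ and equals it at $x=m$. So it is minimal at $m$, which means $\tau(\bar R)=0$.

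The function $\phi(x)=\min(1,x^2)$ satisfies $\phi(x+y)\le2\phi(x)+2\phi(y)$. This gives the bound on $q(R)$, and also $N\phi(m)\le4q(R)$, which is the first bound on $m$. In particular $|m|\le1/4$ when $q(R)\le N/64$. The indices with $|r_j|\le1/2$ then contribute nothing to $\tau(R)-\tau(\bar R)-Nm$. There are at most $4q(R)$ other indices, and each contributes at most $3$.
\end{proof}

A \emph{compound Poisson ensemble} is a matrix $X=a+\sum_{R\in\mathcal N}R$ whose intensity $\nu$ is finite and invariant. It suffices to prove Theorem~\ref{thm1}, Theorem~\ref{thm2} and part (1) of Theorem~\ref{thm3} for these ensembles.

To see this, fix $N$. In~\eqref{LI} drop the compensated jumps of norm at most $1/n$, and replace $B$ by jumps distributed as $B/\sqrt n$ at rate $n$. The remaining compensator is a scalar by invariance. Since $|h_w(R)-\tr R|\le C\tr R^2$, the modified $X$ and $\Xi$ converge jointly in law to the original ones as $n\to\infty$. As $T_A(z)$ is bounded and continuous in $A$ and $\cE_N$ is open, all hypotheses and conclusions are preserved if $n=n(N)$ is large enough.

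A compound Poisson ensemble is \emph{centred} if $a=0$ and all jumps satisfy $R=\bar R$. The centred ensemble $\bar X=\sum_{R\in\mathcal N}\bar R$ differs from $X$ by a random scalar. A sequence of compound Poisson ensembles is \emph{microscopic} if $\nu_N$ is carried by $\{q\le\delta_NN\}$ for some positive $\delta_N\to0$.

We use the following published results.
\begin{enumerate}
\item[(F1)] If $f:\U(N)\to\C$ is $L$-Lipschitz for $\|\cdot\|_2$, then $\Var f(U)\le CL^2/N$; see~\cite[Ch.~5]{Meckes}.
\item[(F2)] A square integrable functional of a Poisson process satisfies $\Var F(\mathcal N)\le\int\E|F(\mathcal N+\delta_R)-F(\mathcal N)|^2\nu(\dv R)$; see~\cite[Ch.~18]{LP}.
\item[(F3)] If deterministic matrices satisfy $\mu_{A_N}\to\mu$ and $\mu_{R_N}\to\rho$ weakly, then $A_N+UR_NU^\dagger$ has limit $\mu\boxplus\rho$. This is due to~\cite{Voiculescu} for bounded matrices, and it extends by truncation, the rank inequality and the continuity of $\boxplus$~\cite{BV}. The Voiculescu transform is additive and determines the measure~\cite{BV}. Hence $\mu\boxplus\rho$ is the translate of $\mu$ by $x$ only if $\rho=\delta_x$.
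\item[(F4)] Compound Poisson laws on $\C$ with L\'evy measures $\lambda_N$ can be made tight by shifts if and only if $\sup_N\int\min(1,|x|^2)\,\dv\lambda_N<\infty$ and $\lim_{K\to\infty}\limsup_N\lambda_N(|x|>K)=0$. This is the compactness form of~\cite[Thm.~8.7]{Sato}.
\end{enumerate}

\section{Adding a single invariant matrix}\label{s.one}

\subsection{Microscopic perturbations}

The next estimate is the analytic core of the proofs. It is uniform in the norms of both matrices. We write $g_A=T_A/N$.

\begin{lemma}\label{lem.one}
Let $\mathcal K\subset\C_+$ be compact. There are a constant $C$ and a non-decreasing function $\omega$ with $\omega(0+)=0$ such that the following holds. Let $A,R\in\Herm(N)$ and $z\in\mathcal K$, put $D=T_{A+URU^\dagger}(z)-T_A(z)$, and let $q,\tau,s$ refer to $R$.
\begin{enumerate}
\item One has $\la|D|^2\ra^{1/2}\le C(s+\sqrt{q/N})$.
\item If also $g_A(z)\in\mathcal K$, then $\Delta=D+g_A'(z)h_{g_A(z)}(R)$ satisfies
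\begin{equation}
|\la\Delta\ra|\le\omega\Bigl(\frac{q+1}N\Bigr)q+\frac{C\tau^2}N,\qquad
\la|\Delta|^2\ra^{1/2}\le\omega\Bigl(\frac{q+1}N\Bigr)q+\frac{C\tau^2}N+C\sqrt{\frac qN}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We suppress $z$ and write $G=(A-z)^{-1}$, $w=g_A(z)$ and $w'=g_A'(z)=N^{-1}\tr G^2$. For $0<\eta\le1$ split $URU^\dagger=R_0+R_1$, where $R_0$ collects the eigenvalues with $|r_j|\le\eta$. Then
\begin{equation}
\|R_0\|_2^2\le q,\qquad|\tr R_0|\le|\tau|+q/\eta,\qquad k:=\operatorname{rank}R_1\le q/\eta^2 .
\end{equation}
Put $D_l=T_{A+R_l}-T_A$ for $l=0,1$.

\emph{The small eigenvalues.} The resolvent identity gives
\begin{equation}\label{D0}
D_0=-\tr R_0G^2+\tr R_0GR_0G^2+O(\eta q).
\end{equation}
The derivative of $D_0$ along $U\mapsto e^{itS}U$, with $S$ Hermitian, is $-i\tr\bigl((A+R_0-z)^{-2}[S,R_0]\bigr)$. It is bounded by $C\sqrt q\,\|S\|_2$, so $\Var D_0\le Cq/N$ by (F1). Moreover $\la\tr R_0G^2\ra=w'\tr R_0$. A perturbation of rank one changes $T$ by at most $1/\im z$, hence $|D-D_0|\le Ck$. The choice $\eta=1$ now proves (1).

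For (2) we use the second moments of the Haar measure,
\begin{equation}
\la R_0GR_0\ra=\frac{N(\tr R_0)^2-\tr R_0^2}{N(N^2-1)}\,G+\frac{N\tr R_0^2-(\tr R_0)^2}{N(N^2-1)}\,\tr G .
\end{equation}
Together with~\eqref{D0} and $h_w(R_0)=\tr R_0-w\tr R_0^2+O(\eta q)$ this yields
\begin{equation}\label{err0}
|\la D_0\ra+w'h_w(R_0)|\le C\Bigl(\eta q+\frac q{N^2}+\frac{\tau^2}N+\frac{q^2}{\eta^2N}\Bigr).
\end{equation}

\emph{The large eigenvalues.} Write $R_1=\sum_{j\le k}r_ju_ju_j^\dagger$ and add the terms to $A$ one by one. Let $G_j$ be the resolvent before step $j$, and put $\gamma_j=u_j^\dagger G_ju_j$ and $\gamma_j'=u_j^\dagger G_j^2u_j$. Step $j$ changes $T$ by $-r_j\gamma_j'/(1+r_j\gamma_j)$. We claim that
\begin{equation}
\Bigl|\frac{r_j\gamma_j'}{1+r_j\gamma_j}-\frac{r_jw'}{1+r_jw}\Bigr|\le C\bigl(|\gamma_j-w|+|\gamma_j'-w'|\bigr).
\end{equation}
If $|\gamma_j-w|\le\frac12\im w$, this follows from $|r/(1+r\gamma)|\le1/\im\gamma$ for real $r$. Otherwise it holds because both fractions are bounded.

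Suppose that $k\le N/2$. Given the earlier vectors, $u_j$ is uniform on the unit sphere of their orthogonal complement. So $\gamma_j$ and $\gamma_j'$ have conditional variances $O(1/N)$. Their conditional means are $w+O(k/N)$ and $w'+O(k/N)$, since $G_j-G$ has rank less than $k$ and bounded norm. Therefore
\begin{equation}\label{err1}
\la|D_1+w'h_w(R_1)|^2\ra^{1/2}\le Ck\sqrt{k/N}\le C\eta^{-3}q\sqrt{q/N}.
\end{equation}
For $k>N/2$ the same bound holds trivially.

\emph{The interaction.} Let $q_\eta=\sum_{|r_j|>\eta}\min(1,|r_j|)$. Adding $R_1$ to any Hermitian matrix changes its resolvent by at most $Cq_\eta$ in trace norm, as one sees by adding one term at a time. Hence
\begin{equation}\label{err2}
|D-D_0-D_1|=\Bigl|\int_0^1\tr R_0\bigl[(A+R_1+tR_0-z)^{-2}-(A+tR_0-z)^{-2}\bigr]\dv t\Bigr|\le C\eta q_\eta .
\end{equation}
Interchanging the sums shows $\sum_{l\ge1}2^{-l}q_{2^{-l}}\le2q$. Thus for every integer $L\ge1$ there is an $\eta=2^{-l}$ with $L<l\le2L$ and $\eta q_\eta\le2q/L$. With this $\eta$, the bounds~\eqref{err0}, \eqref{err1}, \eqref{err2} and $\Var D_0\le Cq/N$ prove (2) with $\omega(\delta)=C\inf_L(L^{-1}+64^L\sqrt\delta)$.
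\end{proof}

\subsection{Macroscopic perturbations}

A rotated matrix that is far from the scalars cannot be cancelled by an independent matrix.

\begin{lemma}\label{lem.cancel}
Let $A,R\in\Herm(N)$ with $\bar q(R)\ge\delta N>0$. Then $\bar q(A+URU^\dagger)\ge\delta^2N/4000$ with probability at least $1-2/N$.
\end{lemma}

\begin{proof}
Let $x_-$ and $x_+$ be the $\lceil\delta N/4\rceil$-th smallest and largest eigenvalues of $R$, and put $\ell=x_+-x_-$. At most $\delta N/2$ eigenvalues lie outside $[x_-,x_+]$. From $q(R-x_-)\ge\delta N$ we get $\ell^2\ge\delta/2$.

Put $f(x)=\ell/(x-x_--i\ell)$. In the variable $y=(x-x_-)/\ell$ one has $|f(x)-f(x')|=|\sin(\arctan y-\arctan y')|$. This is at least $10^{-1/2}$ if $y\in[0,\frac12]$ and $y'\ge1$, and also if $y\in[\frac12,1]$ and $y'\le0$. So the traceless part $F$ of $f(R)$ satisfies
\begin{equation}
\|F\|_2^2=\frac1{2N}\sum_{j,l}|f(r_j)-f(r_l)|^2\ge\frac1{2N}\cdot\frac N2\cdot\frac{\delta N}4\cdot\frac1{10}=\frac{\delta N}{160}.
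\end{equation}
Work in an eigenbasis of $A$. The diagonal of $UFU^\dagger$ has mean squared norm $\|F\|_2^2/(N+1)$. By Markov's inequality, the off-diagonal part of $f(URU^\dagger)$ has squared norm at least $\delta N/320$ with probability at least $1-2/N$. On this event, since $f(x-A)$ is diagonal, every real $x$ satisfies
\begin{equation}
\frac{\delta N}{320}\le\|f(URU^\dagger)-f(x-A)\|_2^2\le(2+\ell^{-1})^2\,q(A+URU^\dagger-x).
\end{equation}
The last step follows from the resolvent identity, after splitting $A+URU^\dagger-x$ into its eigenvalues of modulus above and at most $1$. Finally $(2+\ell^{-1})^2\le12/\delta$.
\end{proof}

Such a matrix also changes the level density.

\begin{lemma}\label{lem.macro}
Fix $\delta>0$ and $\varepsilon_N\to0$.
\begin{enumerate}
\item $\PP(A+URU^\dagger\in\cM_N)\to0$, uniformly in $A\in\cM_N$ and $q(R)\ge\delta N$.
\item $\PP(A+URU^\dagger\in\cM_N+\R)\to0$, uniformly in $A\in\cM_N+\R$ and $\bar q(R)\ge\delta N$.
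\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that (2) fails along a sequence $A_N,R_N$. After shifting both matrices we may assume that $A_N\in\cM_N$, and that $A_N+U_NR_NU_N^\dagger\in\cM_N$ for some $U_N$. By Weyl's inequalities the measures $\mu_{R_N}$ are then tight. Pass to a subsequence on which they converge to some $\rho$. It is not a point mass, because $\bar q(R_N)\ge\delta N$. By (F3), $A_N+UR_NU^\dagger$ has limit $\mu\boxplus\rho$, which lies outside the closed set of translates of $\mu$. This is a contradiction. The proof of (1) is the same without shifts, using $\rho\ne\delta_0$.
\end{proof}

We combine this with a consequence of the Poisson structure. Let $X$ be a compound Poisson ensemble, let $\nu'\le\nu$ be invariant with mass $\lambda>0$, and let $R$ be independent of $X$ with law $\nu'/\lambda$. Realise $\mathcal N$ as the union of Poisson processes with intensities $\nu'$ and $\nu-\nu'$, and let $n'$ be the number of points of the first. For every Borel set $\mathcal B$,
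\begin{equation}\label{mecke}
\PP(X+R\in\mathcal B)=\lambda^{-1}\E[n'\ind_{X\in\mathcal B}]\le\sqrt{1+1/\lambda}\;\PP(X\in\mathcal B)^{1/2}.
\end{equation}

\begin{lemma}\label{lem.micro}
If compound Poisson ensembles $X_N$ have limit $\mu$, then $\nu_N(q>\delta_NN)\to0$ for some $\delta_N\to0$.
\end{lemma}

\begin{proof}
Otherwise there are $\delta,\lambda>0$ with $\nu_N(q>\delta N)\ge\lambda$ along a subsequence. Choose $\nu'$ of mass $\lambda$ on this set. By~\eqref{mecke}, $X_N+R$ has limit $\mu$ as well. This contradicts Lemma~\ref{lem.macro}(1) if $\varepsilon_N\to0$ slowly enough.
\end{proof}

Deleting the jumps in a given set is the same as conditioning on their absence. Hence the deletion of an invariant set of bounded intensity preserves the limit $\mu$, and it preserves tightness statements. In particular, every sequence of compound Poisson ensembles with limit $\mu$ agrees with a microscopic one with probability $1-o(1)$.

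\section{The limiting level density}\label{s.level}

For a compound Poisson ensemble put
\begin{equation}
\cR_N(w)=a_N+\frac1N\int h_w\,\dv\nu_N .
\end{equation}
This function plays the role of the $R$-transform. We show this by the method of characteristics.

\begin{lemma}\label{lem.char}
Let $X_N$ be microscopic with $\int q\,\dv\nu_N=O(N)$ and $\int\tau^2\dv\nu_N=o(N^2)$. Let $w\in\C_+$ be such that $\zeta_N=-1/w+\cR_N(w)$ stays in a compact subset of $\C_+$. Then $g_{X_N}(\zeta_N)\to w$ in probability.
\end{lemma}

\begin{proof}
Let $X(t)$, $0\le t\le1$, be the L\'evy process with $X(0)=0$ and $X(1)=X_N$. The points $z_t=-1/w+t\cR_N(w)$ stay in a compact subset of $\C_+$. Put $w_t=g_{X(t)}(z_t)$, so that $w_0=w$. Between jumps, $w_t$ has derivative $g_{X(t)}'(z_t)(\cR_N(w)-a_N)$.

Let $\sigma$ be the first time at which $|w_t-w|>\frac12\im w$. We compensate the jumps of $w_t$ and use the first bound of Lemma~\ref{lem.one}(2). For $t\le\min(\sigma,1)$ this gives
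\begin{equation}
w_t-w=M_t+\int_0^tg_{X(u)}'(z_u)\bigl(\cR_N(w)-\cR_N(w_u)\bigr)\dv u+o(1),
\end{equation}
with a uniform error term. By Lemma~\ref{lem.one}(1) the martingale $M$ satisfies
\begin{equation}
\E|M_1|^2\le\frac C{N^2}\int\Bigl(q^2+\tau^2+\frac qN\Bigr)\dv\nu_N\longrightarrow0 .
\end{equation}
By~\eqref{hbounds} the integrand above is at most $C|w_u-w|$. The inequalities of Doob and Gronwall show that $\sup_{t\le\min(\sigma,1)}|w_t-w|\to0$ in probability. Thus $\PP(\sigma\le1)\to0$, and the claim follows.
\end{proof}

In the converse direction we only assume that the level density is close to a translate of $\mu$ with positive probability.

\begin{lemma}\label{lem.level}
Let $X_N$ be centred and microscopic, and suppose that $\liminf_N\PP(X_N\in\cM_N+\R)>0$ for some $\varepsilon_N\to0$. Then,
\begin{enumerate}
\item $\int q\,\dv\nu_N=O(N)$;
\item every subsequence has a further subsequence on which $\cR_N\to\cR$ locally uniformly on $\C_+$, and for some $\xi\in\R$,
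\begin{equation}\label{Req}
z+1/g(z)=\cR(g(z))+\xi\qquad\text{for all }z\in\C_+;
\end{equation}
\item $g'$ has no zeros in $\C_+$, and $N^{-1}\int\sum_j\psi_{g(z)}(r_j)^2\,\nu_N(\dv R)\to\kappa_\mu(z)$;
\item $\kappa_\mu(z)=0$ if and only if $\mu$ is semicircular.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $c_0=25^{-2}/4000$ and choose $\gamma>0$ with $\int\min(1,\gamma^2x^2)\mu(\dv x)<c_0$. By~\eqref{hbounds} it is enough to prove that, for large $N$,
\begin{equation}\label{apriori}
-\im\cR_N(i\gamma)\le1/(2\gamma).
\end{equation}
Suppose that this fails along a subsequence. Choose $t_N\in(0,1)$ with $-t_N\im\cR_N(i\gamma)=1/(2\gamma)$. Write $X_N=W_N+W_N'$ with independent centred ensembles of intensities $t_N\nu_N$ and $(1-t_N)\nu_N$.

Since $\tau=0$ on the jumps, \eqref{hbounds} shows that Lemma~\ref{lem.char} applies to $W_N$ with $w=i\gamma$. So $g_{\gamma W_N}(\zeta)\to i$ in probability, where $\zeta=\gamma\zeta_N$ has imaginary part $1/2$. For such $\zeta$ and every real $x$,
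\begin{equation}
|(x-\zeta)^{-1}-i|=1,\qquad|g_A(\zeta)-(x-\zeta)^{-1}|\le4\sqrt{q(A-x)/N}.
\end{equation}
Hence $\bar q(\gamma W_N)\ge N/25$ with probability $1-o(1)$. Lemma~\ref{lem.cancel} then gives $\bar q(\gamma X_N)\ge c_0N$ with probability $1-o(1)$. But $\bar q(\gamma A)<c_0N$ for all $A\in\cM_N+\R$ and large $N$. This contradiction proves~\eqref{apriori}.

(2) By (1) and~\eqref{hbounds} the $\cR_N$ are locally bounded, so Montel's theorem provides a limit $\cR$. By~\eqref{apriori}, the function $\zeta(w)=-1/w+\cR(w)$ maps a disc around $i\gamma$ into $\C_+$. On this disc Lemma~\ref{lem.char} gives $g_{X_N}(\zeta(w))\to w$ in probability.

We can therefore pick realisations $A_N$ of $X_N$ and real $\xi_N$ such that $\mu_{A_N+\xi_N}\to\mu$, and such that $g_{A_N+\xi_N}(\zeta(w)+\xi_N)\to w$ for a countable dense set of $w$ in the disc. The $\xi_N$ are bounded, because $w\ne0$. For a limit point $\xi$ we get $g(\zeta(w)+\xi)=w$ on the disc. This is~\eqref{Req} on an open set, and hence on $\C_+$ by analytic continuation.

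(3) Differentiating~\eqref{Req} shows $g'\ne0$ and $\cR'(g)=1/g'-1/g^2$. For $u=r/(1+wr)$ we have $\psi_w(r)^2=\frac12(|u|^2-\re u^2)$, $|u|^2=-\im u/\im w$ and $\partial_wu=-u^2$. Thus
\begin{equation}\label{psi2}
\frac1N\int\sum_j\psi_w(r_j)^2\,\nu_N(\dv R)=\frac12\Bigl(\re\cR_N'(w)-\frac{\im\cR_N(w)}{\im w}\Bigr).
\end{equation}
Put $w=g(z)$. By~\eqref{Req}, every subsequential limit of the right hand side equals~\eqref{kappa}.

(4) The function $F=-\cR$ maps $\C_+$ to its closure, and $2\kappa_\mu(z)=\im F(w)/\im w-\re F'(w)$ at $w=g(z)$. Suppose that this vanishes. By the Schwarz--Pick lemma, $F$ is either a real constant or an automorphism of $\C_+$ with $F'(w)>0$. A real M\"obius map with positive derivative at a non-real point is affine. So~\eqref{Req} reads $z+1/g=x-vg$ with $x\in\R$ and $v\ge0$, which characterises the semicircular laws. Conversely, this equation gives $\kappa_\mu=0$.
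\end{proof}

\section{Proof of Theorems~\ref{thm1} and~\ref{thm2}}\label{s.fluct}

Let $X_N$ be compound Poisson ensembles with limit $\mu$. We fix $z$ and abbreviate $g=g(z)$ and $g'=g'(z)$. Delete the jumps with $q>\delta_NN$, where $\delta_N$ comes from Lemma~\ref{lem.micro}, and centre the others. Lemma~\ref{lem.level} applies to the resulting sequence. It shows that $g'\ne0$ and proves Theorem~\ref{thm2}(1).

\subsection{The variance estimate}

\begin{lemma}\label{lem.var}
Let $X_N$ be microscopic with limit $\mu$, and put $\Sigma_N^2=\int|h_g|^2\dv\nu_N=\Var\Xi_N(g)$. Then
\begin{equation}
\Var\bigl(T_{X_N}(z)+g'\,\Xi_N(g)\bigr)\le C+o(\Sigma_N^2).
\end{equation}
\end{lemma}

\begin{proof}
Adding a jump $URU^\dagger$ changes the variable by $D+g'h_g(R)$, with $D$ as in Lemma~\ref{lem.one} and $A=X_N$. Choose $\varepsilon_N\to0$ such that $\PP(X_N\in\cM_N)\to1$. On $\cM_N$ we have $g_A(z)\to g$ and $g_A'(z)\to g'$ uniformly. There we use Lemma~\ref{lem.one}(2), the bounds~\eqref{hbounds} and $\tau^2/N\le\sqrt{\delta_N}\,s$. On the complement we use Lemma~\ref{lem.one}(1). This gives
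\begin{equation}
\E\la|D+g'h_g(R)|^2\ra\le o(1)\,s(R)^2+Cq(R)/N,
\end{equation}
uniformly over the jumps. Lemma~\ref{lem.centre} and Lemma~\ref{lem.level}(1), applied to $\bar X_N$, give $\int q\,\dv\nu_N\le CN+CN^{-1}\int s^2\dv\nu_N$. Since $s\le C|h_g|$, the claim follows from (F2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}

By (F4) and~\eqref{hbounds}, for any $w\in\C_+$ the variable $\Xi_N(w)$ fluctuates at most on the scale $b_N$ if and only if
\begin{equation}\label{crit}
\sup_N\int\min(1,s^2/b_N^2)\,\dv\nu_N<\infty\qquad\text{and}\qquad\lim_{K\to\infty}\limsup_{N\to\infty}\nu_N(s>Kb_N)=0 .
\end{equation}
Let $X_N^K$ be obtained from $X_N$ by deleting the jumps with $s>Kb_N$ or $q>\delta_NN$.

Assume~\eqref{crit}. Lemma~\ref{lem.var} applies to $X_N^K$ with $\Sigma_N=O(b_N)$. Hence $T_{X_N}(z)+g'\Xi_N(g)$ is within $o(b_N)$ of a constant, outside an event of probability at most $\nu_N(s>Kb_N)+o(1)$. For large $K$, the constant may be replaced by the one whose real and imaginary parts are medians, which does not depend on $K$. Letting $K\to\infty$ proves (2). It follows that $T_{X_N}(z)$ fluctuates at most on the scale $b_N$.

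Conversely, let $(T_{X_N}(z)-c_N)/b_N$ be tight. Suppose that the second condition in~\eqref{crit} fails. Along a subsequence there are then $K_N\to\infty$ and invariant measures $\nu_N'\le\nu_N$ of a fixed mass $\lambda>0$, carried by $\{s>K_Nb_N,\ q\le\delta_NN\}$. Let $R$ have law $\nu_N'/\lambda$. By~\eqref{mecke}, $(T_{X_N+R}(z)-T_{X_N}(z))/b_N$ is tight. But Lemma~\ref{lem.one}(2) and $g'\neq0$ show that the numerator has modulus at least $cs(R)\ge cK_Nb_N$ with probability $1-o(1)$. So the second condition holds.

Fix $K$ such that $\nu_N(s>Kb_N)$ is bounded. If the first condition in~\eqref{crit} failed, then $X_N^K$ would have $\Sigma_N/b_N\to\infty$ along a subsequence. The jumps of its field $\Xi_N^K(g)$ are $O(b_N)$. By the central limit theorem, $\Xi_N^K(g)/\Sigma_N$ would converge along a further subsequence to a Gaussian variable of variance one. By Lemma~\ref{lem.var}, $(T_{X_N^K}(z)-\E T_{X_N^K}(z))/\Sigma_N$ would have a non-constant limit. This contradicts the tightness of $(T_{X_N^K}(z)-c_N)/b_N$.\qed

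\subsection{Proof of Theorem~\ref{thm2} statements (2) and (3)}

The variance is at least the probability of an event times the conditional variance on that event. By Lemma~\ref{lem.micro} we may thus assume that $X_N$ is microscopic.

The function $\psi_g$ has a bounded second derivative, and $\psi_g'(r)=2(\im g)r\ind_{|r|\le1}+O(\min(1,r^2))$. Let $\bar r_j$ be the eigenvalues of $\bar R$ and $m=m(R)$. Taylor's formula and Lemma~\ref{lem.centre} give
\begin{equation}
\Bigl|\sum_j\psi_g(r_j)-\sum_j\psi_g(\bar r_j)\Bigr|\le C|m|\bar q(R)+CNm^2\le C\sqrt{\delta_N}\,s(R).
\end{equation}
Hence $\sum_j\psi_g(\bar r_j)\le(1+o(1))|h_g(R)|$. Since $\psi_g\ge0$, Lemma~\ref{lem.level}(3) yields
\begin{equation}
\Sigma_N^2\ge(1-o(1))\int\sum_j\psi_g(\bar r_j)^2\,\nu_N(\dv R)=N\kappa_\mu(z)+o(N).
\end{equation}
Statement (2) now follows from Lemma~\ref{lem.var}.

For (3), take the subsequence and the number $\xi$ from Lemma~\ref{lem.level}(2). Enumerate the finite measures $N^{-1}\int\sum_j\delta_{\bar r_j}\,\dv\nu_N$ along this subsequence as $\Pi_2,\Pi_3,\dots$. Then $\int r(1+wr)^{-1}\Pi_N(\dv r)\to\cR(w)$, the integrals $\int\min(1,r^2)\,\dv\Pi_N$ are bounded, and $\int\psi_g^2\,\dv\Pi_N\to\kappa_\mu(z)$.

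Consider the ensemble with $a_N=\xi$ and jumps $ruu^\dagger$, where $r$ has intensity $N\Pi_N$ and $u$ is a uniform unit vector, as in~\cite{BG,CD}. By Lemma~\ref{lem.char} and~\eqref{Req} it has limit $\mu$. Put $\theta(r)=\re[r/(1+gr)]$. Define $X_N'$ by replacing each jump with $R=ruu^\dagger-\theta(r)/N$ and adding $\int\theta\,\dv\Pi_N$ to $a_N$. This changes the matrix by a centred scalar of variance $O(1/N)$, so $X_N'$ still has limit $\mu$. The new jumps satisfy $q(R)\le C$ and
\begin{equation}
h_g(R)=-i\psi_g(r)+O\bigl(\min(1,|r|)/N\bigr).
\end{equation}
Thus $\Sigma_N^2=N\kappa_\mu(z)+o(N)$, and Lemma~\ref{lem.var} proves (3).\qed

\subsection{Proof of Corollary~\ref{cor.stable}}

For (1), stability and (F3) show that $\mu\boxplus\mu$ is a translate of the dilation of $\mu$ by $2^{1/\alpha}$. For a semicircle law of positive radius this forces $\alpha=2$. So Theorem~\ref{thm2} gives $\kappa_\mu>0$.

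For (2), let $\mu$ be the free stable law~\cite{BV} that satisfies~\eqref{Req} with $\xi=0$ and
\begin{equation}
\cR(w)=\int\Bigl(\frac r{1+wr}-r\ind_{|r|\le1}\Bigr)\Pi(\dv r).
\end{equation}
Drop the compensated jumps with $|r|\le\eta_N$, where $\eta_N\to0$ so fast that each $T_{X_N}(z)$ changes by $o(1)$ in $L^2$. The resulting sequence is microscopic, and it satisfies $\cR_N\to\cR$, $\int q\,\dv\nu_N=O(N)$ and $\int s^2\dv\nu_N=O(Nk)$. By Lemma~\ref{lem.char} it has limit $\mu$.

By Lemma~\ref{lem.var}, $T_{X_N}(z)-\E T_{X_N}(z)=-g'\Xi_N(g)+o(\sqrt{Nk})$ in $L^2$. Here $\Xi_N(w)/k$ is the compensated Poisson integral of $r/(1+wr)$ over $|r|>\eta_N$, with intensity $(N/k)\Pi$. Since $N/k\to\infty$, the central limit theorem finishes the proof.\qed

\section{Proof of Theorem~\ref{thm3}}\label{s.rigid}

We bound the probability of the larger set $\cE_N+\R$. This set is invariant under scalar shifts, so we may assume that all ensembles are centred.

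\subsection{Microscopic jumps}

\begin{lemma}\label{lem.anti}
Let $\mu$ be non-semicircular, and let $X_N$ be centred and microscopic. Then $\PP(X_N\in\cE_N+\R)\to0$.
\end{lemma}

\begin{proof}
Suppose that the probability is at least $p>0$ along a subsequence. Then Lemma~\ref{lem.level} applies. In particular $g'=g'(z)\ne0$, $\kappa_\mu(z)>0$ and $\int q\,\dv\nu_N\le CN$.

\emph{Step 1: an abundant class of jumps.} We have $\sum_j\psi_g(r_j)^2\le C\min(q,q^2)$. By Lemma~\ref{lem.level}(3) there are therefore $\eta,c>0$ such that, with $\Lambda(u)=\nu_N(q>u)$,
\begin{equation}
cN\le\int_{q>\eta}q\,\dv\nu_N=\eta\Lambda(\eta)+\int_\eta^{\delta_NN}\Lambda(u)\,\dv u .
\end{equation}
If $\Lambda(u)\le\delta_N^{-1/2}+c\eta N/(4u^2)$ held for all $u\ge\eta$, the right hand side would be at most $(\sqrt{\delta_N}+c/2)N$. So there is a $u_N\ge\eta$ for which $\Lambda=\Lambda(u_N)$ satisfies
\begin{equation}\label{abundant}
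\Lambda\to\infty,\qquad u_N^2\Lambda\ge c\eta N/4 .
\end{equation}
Let $R_1,R_2,\dots$ be independent of each other and of $X_N$, with law $\nu_N$ conditioned on $\{q>u_N\}$. Put $X^{(n)}=X_N+R_1+\dots+R_n$.

A Poisson law of mean $\Lambda$ is unimodal and has no atom larger than $\Lambda^{-1/2}$. Shifting it by $n$ thus changes it by at most $n\Lambda^{-1/2}$ in total variation. It follows that
\begin{equation}\label{stay}
\PP(X^{(n)}\in\cE_N+\R)\ge p/2\qquad\text{for }0\le n\le p\sqrt\Lambda/2 .
\end{equation}

\emph{Step 2: the extra jumps destroy the event.} Let $n<n'\le p\sqrt\Lambda/2$ with $(n'-n)/\sqrt\Lambda$ bounded away from zero. We claim that
\begin{equation}\label{disjoint}
\PP\bigl(X^{(n)}\in\cE_N+\R\ \text{ and }\ X^{(n')}\in\cE_N+\R\bigr)\longrightarrow0 .
\end{equation}
Put $Q=\sum_{n<l\le n'}q(R_l)$. By~\eqref{abundant}, $Q\ge c'\sqrt N$ for some $c'>0$. Also $\E Q\le CN/\sqrt\Lambda=o(N)$. We condition on $X^{(n)}\in\cE_N+\R$ and on the spectra of the $R_l$, and we may assume that $Q=o(N)$.

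Let $A_n\in\cE_N$ be a shift of $X^{(n)}$, and put $A_l=A_{l-1}+R_l$ for $n<l\le n'$. These jumps have $\tau=0$ and $\sqrt{q/N}\le q/\sqrt{\eta N}$. By Lemma~\ref{lem.one}(1), at every point of $\C_+$ we have $\sum_l\E|T_{A_l}-T_{A_{l-1}}|=O(Q)=o(N)$. Hence $\max_ld(\mu_{A_l},\mu)\to0$ in probability.

Choose $\varepsilon_N'\to0$ such that this maximum is below $\varepsilon_N'$ with probability $1-o(1)$. Apply Lemma~\ref{lem.one}(2) to step $l$ on the event $d(\mu_{A_{l-1}},\mu)<\varepsilon_N'$, and add the errors in $L^1$. With probability $1-o(1)$ we obtain
\begin{equation}
T_{A_{n'}}(z)-T_{A_n}(z)=-g'\sum_{n<l\le n'}h_g(R_l)+o(Q).
\end{equation}

Now suppose that $A_{n'}+x\in\cE_N$ for some real $x$. Both $\mu_{A_{n'}}$ and its translate by $x$ are close to $\mu$, so $x=o(1)$. Therefore $T_{A_{n'}+x}(z)-T_{A_{n'}}(z)=-Nx(g'+o(1))$. By~\eqref{EN} we also have $T_{A_{n'}+x}(z)-T_{A_n}(z)=o(\sqrt N)=o(Q)$. Altogether,
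\begin{equation}
\sum_{n<l\le n'}h_g(R_l)+Nx(1+o(1))=o(Q).
\end{equation}
The sum is $O(Q)$, so $Nx=O(Q)$. As $x$ is real, the sum has imaginary part $o(Q)$. By~\eqref{hbounds} this imaginary part is at most $-cQ$. This contradiction proves~\eqref{disjoint}.

\emph{Step 3.} Fix an integer $M>2/p$ and take $M$ roughly equally spaced integers in $[0,p\sqrt\Lambda/2]$. By~\eqref{stay} and~\eqref{disjoint} they give $M$ asymptotically disjoint events, each of probability at least $p/2$. This is impossible.
\end{proof}

Together with Lemma~\ref{lem.micro}, this proves the last assertion of Theorem~\ref{thm3}(1).

\subsection{Macroscopic jumps}

Let $X_N$ be arbitrary centred compound Poisson ensembles. Pass to a subsequence on which $\PP(X_N\in\cE_N+\R)\to p$, and on which $\lambda(\delta)=\lim_N\nu_N(q>\delta N)\in[0,\infty]$ exists for $\delta=1,\frac12,\frac13,\dots$. Put $\lambda=\sup_\delta\lambda(\delta)$. We have to show that $p\le1/e$.

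Fix such a $\delta$, and let $\nu_N'\le\nu_N$ be invariant measures of bounded mass carried by $\{q>\delta N\}$. Then $X_N$ has the law of $X^0+R_1+\dots+R_n$ with independent ingredients. Here $X^0$ has intensity $\nu_N-\nu_N'$, the $R_l$ follow the normalised $\nu_N'$, and $n$ is a Poisson variable whose mean is the mass of $\nu_N'$. Let $\mathcal A_k$ be the event $X^0+R_1+\dots+R_k\in\cE_N+\R$.

For fixed $k<l$, the matrix $R_{k+1}+\dots+R_l$ is invariant and independent of $X^0+R_1+\dots+R_k$. By Lemma~\ref{lem.cancel} it has $\bar q\ge\delta^2N/4000$ with probability $1-o(1)$. So Lemma~\ref{lem.macro}(2) gives $\PP(\mathcal A_k\cap\mathcal A_l)\to0$. Hence $\sum_{k\le K}\PP(\mathcal A_k)\le1+o(1)$ for every $K$. Since $n$ is tight,
\begin{equation}\label{sperner}
\PP(X_N\in\cE_N+\R)=\sum_k\PP(n=k)\PP(\mathcal A_k)\le\PP(n=0)\PP(\mathcal A_0)+\max_{k\ge1}\PP(n=k)+o(1).
\end{equation}

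If $\lambda=\infty$, the mass of $\nu_N'$ can be taken as large as we like, and~\eqref{sperner} gives $p=0$.

If $\lambda<\infty$, let $\nu_N'$ be the restriction of $\nu_N$ to $\{q>\delta N\}$. Choose $\delta_N\to0$ so slowly that $\nu_N(q>\delta_NN)\to\lambda$. Outside an event of probability at most $\lambda-\lambda(\delta)+o(1)$, the matrix $X^0$ equals the sum of the jumps with $q\le\delta_NN$. By Lemma~\ref{lem.anti}, $\PP(\mathcal A_0)\le\lambda-\lambda(\delta)+o(1)$. Every Poisson variable satisfies $\PP(n=k)\le k^ke^{-k}/k!\le1/e$ for $k\ge1$. Thus $p\le\lambda-\lambda(\delta)+1/e$. Letting $\delta\to0$ proves statement (1).

\subsection{Proof of Theorem~\ref{thm3} statement (2)}

By assumption $\PP(Y_N\in\cE_N)\to1$ for some $\varepsilon_N\to0$. Statement (1) gives $\inf_{X\in\mathcal I_N}d_{\rm TV}(X,Y_N)\ge1-1/e-o(1)$.

Conversely, let $Y$ be any invariant ensemble. Let $X$ be the sum of a Poisson number of independent copies of $Y$, where the Poisson mean is $1$. Then $X\in\mathcal I_N$, and the sum has exactly one term with probability $1/e$. Hence $d_{\rm TV}(X,Y)\le1-1/e$.\qed

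\section{Concluding remarks}\label{s.concl}

We return to the two constructions of the introduction. Every unitary matrix model is rigid enough for Theorem~\ref{thm3}, whatever the regularity or growth of its potential.

\begin{corollary}\label{cor.model}
Let $Y_N\in\Herm(N)$ have a probability density proportional to $\exp(-\tr V_N(Y))$, with arbitrary measurable $V_N:\R\to(-\infty,\infty]$. If $Y_N$ has a non-semicircular limit $\mu$, then
\begin{equation}
\lim_{N\to\infty}\ \inf_{X\in\mathcal I_N}d_{\rm TV}(X,Y_N)=1-\frac1e .
\end{equation}
\end{corollary}

\begin{proof}
The eigenvalues form a determinantal process whose kernel is the orthogonal projection $K$ of $L^2(\R)$ onto $\{pe^{-V_N/2}:\deg p<N\}$; see~\cite{PS}. With $f(x)=(x-z)^{-1}$, the variance formula for such processes reads $\Var T_{Y_N}(z)=\|(1-K)fK\|_2^2$. If $p(z)=0$, then $fp$ is again a polynomial of degree less than $N$. So $(1-K)fK$ has rank at most one, and $\Var T_{Y_N}(z)\le(\im z)^{-2}$. Now apply Theorem~\ref{thm3}(2).
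\end{proof}

Examples are the Cauchy ensemble, and the suitably scaled Wishart and inverse Wishart ensembles with a fixed aspect ratio. The Cauchy ensemble has the same limiting level density as a $1$-stable ensemble from Corollary~\ref{cor.stable}. Nevertheless, no choice of spectral measure in the scheme of~\cite{KZ23} approximates it in total variation as $N\to\infty$.

Three questions remain open here. Theorem~\ref{thm1} does not describe fluctuations of order one, where the eigenvectors of the jumps contribute as well; by Theorem~\ref{thm3}(1) this regime requires a semicircular limit. The point $z$ is kept fixed, so our results do not reach mesoscopic or local scales in the bulk. Finally, the infimum in Theorem~\ref{thm3} runs over invariant laws only, and we do not know whether it has the same limit when it runs over all infinitely divisible laws on $\Herm(N)$.

\end{document}
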